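# Beyond storage capacity at two temperatures: Chaos in a single model neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two spherical perceptrons with the error counting cost are equilibrated independently on the same Gaussian patterns. Their temperatures are positive and finite, and they differ in temperature or in the required stability. We prove that at every load their overlap concentrates at a single value, with exponentially small tails. This value solves an explicit scalar equation and lies strictly below the geometric mean of the lower edges of the two Parisi order parameters. We also obtain the joint distribution of the local stabilities, and hence the fraction of patterns on which both neurons err. The theorem concerns the unperturbed model and assumes nothing about the shape of the order parameter. The proof uses the recently established Parisi formula for one neuron.

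Keywords: *neural networks, perceptron, replica symmetry breaking, chaos in temperature*

## I. Introduction

Gardner and Derrida [1] turned the storage of random patterns into a problem of statistical mechanics, in which the couplings of a neuron are the microstate and the number of errors is the energy. Beyond capacity their replica symmetric solution is unstable [2], and so are its finite step refinements [3]. Györgyi and Reimann [4] proposed a solution with a continuous Parisi order parameter $x(q)$. The variational formula behind that proposal has recently been proved [5]; see [6] for an account of related proofs.

Figure 2 of [4] shows something that a free energy formula does not explain. Between $T=0$ and $T=0.1$ the curved part of $\beta x(q)$ hardly moves, and cooling mainly lengthens it. Moreover, in the high temperature limit discussed in [4] the neuron becomes a spherical spin glass. There the curved part is exactly independent of temperature [7], and replica theory finds that the states at different temperatures belong to a common tree [8]. This suggests asking whether the states of a cold neuron descend from those of a warmer one, so that the two share their choice of patterns to give up.

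The opposite behavior is called chaos in temperature. For Gaussian Hamiltonians it was proved by Panchenko for generic even Ising mixtures [9], by Ben Arous, Subag and Zeitouni for certain spherical mixtures at low temperature [10], and by Aronow and Lopatto for the zero field Sherrington-Kirkpatrick model [11]. It fails in pure spherical models at low temperature [12]. Whether chaos carries an extensive free energy cost is a stronger question, raised for Ising models by Talagrand and discussed in [13]. For the perceptron, the overlap between solutions with different margins has been calculated by the replica method [14]. We know of no earlier theorem on chaos in temperature for this model.

In the present paper we show that the two trees are correlated only through their roots, and that any other overlap has an extensive cost. This holds for Gaussian patterns and the error counting cost, at every load and any two distinct positive finite temperatures. It also holds when the required stability is changed. The reason can be stated briefly. Patterns that look alike from the center of a cluster of one neuron may be exchanged, so their further fate cannot depend on the other neuron. The Gaussian tails of the Parisi equation then rule out any correlation above the roots.

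The model and the theorem are given in Sec. II, and the Parisi scheme in Sec. III. In Sec. IV we construct a coupled system by Mourrat's contact point method [15]. Sec. V contains the exchange argument, which uses Subag's observation that free energies of many orthogonal replicas concentrate uniformly [16]. The overlap is determined in Sec. VI.

## II. The storage problem at two temperatures

Let $S^1,\dots,S^M$ be independent standard Gaussian vectors in $\mathbb R^N$, with the outputs absorbed into them, and let $M/N\to\alpha\in(0,\infty)$. They are the rows of a matrix $X$. The coupling vector $J$ lies on the unit sphere, with uniform probability measure $dJ$. Its local stabilities are $\Delta^\mu=S^\mu\cdot J$. For $0<\beta<\infty$ and $\kappa\in\mathbb R$ put
$$u(y)=-\beta\,1\{y<\kappa\},\qquad Z=\int dJ\,\exp\sum_\mu u(\Delta^\mu),$$
and let $G$ be the corresponding Gibbs measure.

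An order parameter is a probability measure $\zeta$ with compact support in $[0,1)$. Write $x(q)=\zeta[0,q]$ and $D(q)=\int_q^1x$. Let $f$ solve
$$\partial_qf+\tfrac12\big(f''+xf'^2\big)=0,\qquad f(1,\cdot)=u,\tag{2.1}$$
where primes denote $y$-derivatives. This is $-\beta$ times the field of [4]. Define
$$\mathcal E(\zeta)=f(0,0),\qquad \mathcal S(\zeta)=\frac12\int_0^1\Big(\frac1{D(q)}-\frac1{1-q}\Big)dq,\qquad \mathcal P=\alpha\mathcal E+\mathcal S .$$
Theorem 1 of [5] states that for every bounded continuous $u$
$$\lim_{N\to\infty}N^{-1}\mathbb E\ln Z=\inf_\zeta\mathcal P(\zeta).\tag{2.2}$$

This extends to our step function. Indeed, if $u,\tilde u$ take values in $[-\beta,0]$ and $z$ is standard normal, then
$$M^{-1}|\mathbb E\ln Z_u-\mathbb E\ln Z_{\tilde u}|,\quad|\mathcal E_u-\mathcal E_{\tilde u}|\ \le\ e^\beta\,\mathbb E|u(z)-\tilde u(z)|.\tag{2.3}$$
The first bound follows by changing the potential of one pattern at a time. The second follows from the one-pattern representation of $\mathcal E$ recalled in Sec. III.

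Consider now two neurons with parameters $(\beta_i,\kappa_i)$, $i=1,2$, and the same patterns. Fix a minimizer $\zeta_i$ of $\mathcal P_i$, which exists by Lemma 1 below, and set
$$q_i=\min\operatorname{supp}\zeta_i,\qquad d_i=D_i(0),\qquad g_i=f_i'(q_i,\cdot).$$
Let $\mathcal G_i(y,\cdot)$ be the law of $Y(1)$ for the diffusion $dY=x_if_i'\,dq+dW$ started from $Y(q_i)=y$. This is the Green function of [4].

**Theorem.** *Let $(\beta_1,\kappa_1)\ne(\beta_2,\kappa_2)$. Let $(\xi_1,\xi_2)$ be centered Gaussian with variances $q_1,q_2$ and covariance $r$. The equation*
$$r=\alpha\,d_1d_2\,\mathbb E\big[g_1(\xi_1)g_2(\xi_2)\big]\tag{2.4}$$
*has exactly one solution $r_*$ with $r_*^2<q_1q_2$, and $r_*>0$. At $r=r_*$ define*
$$\rho_*=\mathbb E\big[\mathcal G_1(\xi_1,\cdot)\otimes\mathcal G_2(\xi_2,\cdot)\big].\tag{2.5}$$
*For every $\varepsilon>0$ and bounded continuous $\psi:\mathbb R^2\to\mathbb R$ there is $c>0$ such that, for large $N$,*
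$$\mathbb E\,G_1\otimes G_2\Big(|J_1\cdot J_2-r_*|>\varepsilon\ \text{ or }\ \Big|\frac1M\sum_\mu\psi(\Delta_1^\mu,\Delta_2^\mu)-\int\psi\,d\rho_*\Big|>\varepsilon\Big)\le e^{-cN}.$$

## III. The Parisi scheme for one and two neurons

We treat $d=1$ and $d=2$ neurons together, with $U(y)=\sum_{i\le d}u_i(y_i)$. A *scheme* consists of a probability measure $\pi$ on $[0,1]$ and a nondecreasing Lipschitz path $Q(t)$ of positive semidefinite $d\times d$ matrices. We require $\operatorname{tr}Q(t)=d\cdot t$, and that $Q$ be linear on each gap of $\operatorname{supp}\pi$. The endpoint $\Sigma=Q(1)$ has unit diagonal.

Let $t_-$ and $t_+$ be the extreme points of $\operatorname{supp}\pi$, and $x(t)=\pi[0,t]$. The associated equation and diffusion are
$$\partial_tF+\tfrac12\operatorname{tr}\big[\dot Q\,(\nabla^2F+x\nabla F\nabla F^{\mathsf T})\big]=0,\quad F(1,\cdot)=U,\qquad dY=x\dot Q\nabla F\,dt+dW,$$
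where $Y(0)=0$ and $W$ is a Gaussian martingale with covariance $Q(t)$. For $d=1$ we recover (2.1), with $\pi=\zeta$.

We use two known facts about replicas drawn from a sequence of random measures, with average $\langle\cdot\rangle$. Their overlap blocks are $R^{ll'}=(J_i^l\cdot J_j^{l'})_{i,j\le d}$. Let $K_1,K_2,\dots$ list the finite products of kernels $v^{\mathsf T}R^{\circ p}v$, where $v$ is rational and $\circ p$ is an entrywise power.

**(A) Synchronization** ([13], Sec. 5; [17], Ch. 2). Suppose the overlap array converges in law and $R^{ll}\to\Sigma$. Suppose the limit satisfies the Ghirlanda-Guerra identities
$$n\,\mathbb E[\chi K_j(R^{1,n+1})]=\mathbb E\chi\;\mathbb EK_j(R^{12})+\sum_{l=2}^n\mathbb E[\chi K_j(R^{1l})]$$
for all $j,n$ and all bounded functions $\chi$ of the overlaps of $n$ replicas. Then the limit is $R^{ll'}=Q(t_{ll'})$ for some scheme, where $(t_{ll'})$ is the Ruelle cascade array with one-overlap law $\pi$. For $\tau>t_-$, all $t_{ll'}$ among $n$ distinct replicas are below $\tau$ with probability $\pi[0,\tau)^{n-1}>0$.

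**(B) Adding patterns.** In this situation let $S$ be a fresh pattern and $y^l=(S\cdot J^l_i)_{i\le d}$. Then $\mathbb E\ln\langle e^{U(y)}\rangle\to F(0,0)$. For $d=1$ this limit extends $\mathcal E$ to a weakly continuous function of all probability measures on $[0,1]$.

Suppose also that $\Sigma-Q(t_+)$ is positive definite. Reweighting by $e^{U(y)}$ then leaves the limiting overlap law unchanged. Given $(t_{ll'})$, the reweighted $y^l$ are the endpoints of copies of $Y$ that agree until $t_{ll'}$ and evolve independently afterwards. We call this the *tree law*. Several added patterns give conditionally independent copies of it.

These statements are the invariance property of finite cascades ([17], Secs. 2.3 and 4.2), extended by continuity in the overlap law; compare [18]. Continuity follows by polynomial approximation, since $e^U$ is bounded away from $0$ and $\infty$. The tree law is the diagram rule of [4].

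For the rest of this section assume that $\Sigma-Q(t_+)$ is positive definite. On $[t_+,1]$ the function $e^F$ is a Gaussian convolution of $e^U$. Hence $F$ has bounded $y$-derivatives of every order on $[0,t_+]$, and $\nabla F(t,Y(t))$ is a martingale. Jensen's inequality places $F(t,y)$ between $\mathbb EU(y+W(1)-W(t))$ and $\ln\mathbb Ee^{U(y+W(1)-W(t))}$. Therefore
$$\sup_t|F(t,y)-U(y)|\to0\quad\text{as }\min_i|y_i|\to\infty.\tag{3.1}$$

Put $C(t)=Q(t)-Q(t_-)$ and $B(t)=W(t)-W(t_-)$. By Girsanov's theorem, the diffusion started from $Y(t_-)=y$ has density
$$\exp\int x\,dF=\exp\Big\{U(Y(1))-\int F(t,Y(t))\,\pi(dt)\Big\}\tag{3.2}$$
with respect to the law of $y+B$. Let $\mathsf n_v$ be the centered Gaussian density of variance $v$. Differentiate the convolution at $t_+$ and use the martingale property. This gives
$$\partial_1F(t_-,y)=(1-e^{-\beta_1})\,\mathsf n_{C_{11}(1)}(\kappa_1-y_1)\;\mathbb E\Big[e^{u_2(y_2+B_2(1))-\int F(t,y+B(t))\pi(dt)}\,\Big|\,y_1+B_1(1)=\kappa_1\Big],\tag{3.3}$$
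and symmetrically for $\partial_2F$. The last factor lies between two positive constants.

For $d=1$ the same computation applies from any starting time. It gives $0<f'(q,y)\le \text{const}\cdot\mathsf n_{1-q}(\kappa-y)$, and shows that $Y(q)$ has density at most $\text{const}\cdot\mathsf n_q$. These constants do not depend on $\zeta$. Finally, linear response [4,19] and Itô's formula give
$$\delta\mathcal E=\tfrac12\int_0^1\delta x\,\Gamma\,dq,\qquad\Gamma(q)=\mathbb Ef'(q,Y(q))^2,\qquad\dot\Gamma(q)=\mathbb Ef''(q,Y(q))^2>0\quad(0<q<1).\tag{3.4}$$

**Lemma 1.**

*(i) If $\tilde D\le D$, then $\mathcal E(\tilde\zeta)\le\mathcal E(\zeta)$. The inequality is strict for distinct measures with compact support in $[0,1)$.*

*(ii) $\mathcal P_i$ has a minimizer. For any minimizer $q_i>0$ and, with $\xi_i\sim N(0,q_i)$,*
$$\alpha d_i^2\,\mathbb Eg_i(\xi_i)^2=q_i,\qquad\alpha d_i^2\,\mathbb Eg_i'(\xi_i)^2\le1.\tag{3.5}$$

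*(iii) The derivative of $y+d_ig_i(y)$ lies between two positive constants.*

*Proof.* (i) Along the segment between the two measures, integration by parts turns (3.4) into $\frac12[\delta D(0)\Gamma(0)+\int\delta D\,\dot\Gamma]$. If a support reaches $1$, scale both measures by $1-\eta$ and let $\eta\to0$. Scaling preserves the order, because $D(s)=1-s-\int(q-s)_+\zeta(dq)$.

(ii) We have $\delta\mathcal P=\frac12\int\delta x\,\Theta$, where $\Theta(q)=\alpha\Gamma(q)-\int_0^qD^{-2}$. The bounds above give $\Gamma\le \text{const}\cdot(1-q)^{-1/2}$ for $q\ge\frac12$, whereas $\int_0^qD^{-2}\ge q/(1-q)$. So $\Theta<0$ beyond some $s_0<1$ that is independent of $\zeta$. Moving all mass above $s_0$ to $s_0$ lowers $\mathcal P$, and compactness gives a minimizer.

Variation towards Dirac masses shows that $s\mapsto\int_0^s\Theta$ is maximal on the support of a minimizer. Since $\Theta(0)>0$, we get $q_i>0$, $\Theta(q_i)=0$ and $\dot\Theta(q_i)\le0$. These are (3.5).

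(iii) The function is the mean of $\mathcal G_i(y,\cdot)$, and its derivative is bounded. Let $s=\max\operatorname{supp}\zeta_i$. The flow of the diffusion from $q_i$ to $s$ has derivative $\exp\int x_if_i''$, which is bounded below. The derivative of $\mathbb E[Y(1)\mid Y(s)=y]$ equals the conditional variance divided by $1-s$, and this is at least $e^{-\beta_i}$. ∎

## IV. A free energy bound and the coupled system

Fix $k$ and put $x_l=l/(k+1)$. Let $v_\gamma$, $\gamma\in\mathbb N^k$, be Ruelle cascade weights with parameters $x_1,\dots,x_k$. Attach independent standard Gaussian vectors $z^i_{\gamma|l}\in\mathbb R^N$ to the nodes at depths $l=0,\dots,k$. For $a\ge0$ and $h_{il}\ge0$ define
$$H=\sum_{\mu\le \mathrm{Poisson}(aN)}U\big((S^\mu\cdot J_i)_i\big)+\sqrt N\sum_{i,l}\sqrt{h_{il}}\;z^i_{\gamma|l}\cdot J_i,\qquad\varphi_N(a,h)=\frac1N\mathbb E\ln\sum_\gamma v_\gamma\int e^H .$$
Write $|h|=\sum h_{il}$. For $d=2$ we may restrict $J_1\cdot J_2$ to an interval of length $2/N$, called a slab.

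The logarithm has variance $O(N)$. Indeed, the cascade invariance writes it as the value of the usual recursion plus a term of bounded variance. That value has bounded differences in the patterns and is $O(\sqrt N)$-Lipschitz in the root field.

We have $\partial_a\varphi_N=\mathbb E\ln\langle e^{U(y)}\rangle$, with $y$ given by a fresh pattern. Two replicas share their node at depth $l$ with probability $1-x_l$. Gaussian integration by parts therefore gives, for every $s\in[0,1]$,
$$2\partial_{h_{il}}\varphi_N=1-\mathbb E\big\langle R^{12}_{ii}\,1\{\gamma^1|l=\gamma^2|l\}\big\rangle\ \ge\ x_ls+\tilde D_i(s),$$
where $\tilde D_i(s)=1-s-\mathbb E\langle(R_{ii}^{12}-s)_+\rangle$.

Call $\zeta$ a *$k$-step measure* if it gives mass $1/(k+1)$ to each of $p_0\le\dots\le p_k<1$. For such a measure put $p_{-1}=0$ and
$$\Lambda_l=x_lp_l+D(p_l),\qquad T_\zeta(a,h)=a\mathcal E(\zeta)+\mathcal S(\zeta)+\tfrac12\sum_lh_l\Lambda_l.$$
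On $[p_{l-1},p_l]$ we have $x_ls+D(s)=\Lambda_l$, and beyond $p_k$ we have $D(s)=1-s$. Hence, for $\delta\ge0$,
$$2\partial_{h_{il}}\varphi_N\le\Lambda_l+\delta\ \text{ for all }l\quad\Longrightarrow\quad\tilde D_i\le D+\delta.\tag{4.1}$$

The next two lemmas follow the method of [15]. The second is the upper bound in (2.2) with an additional field.

**Lemma 2.** *Let $d=1$, or let $d=2$ with a slab. Let $T(a,h)$ be continuous, with $a$ in a compact interval and $\varphi_N-T\to-\infty$ as $|h|\to\infty$, uniformly in $N$. One can add to $H$ a Gaussian term of variance $o(N)$ such that the identities of (A) hold asymptotically at a maximizer of the perturbed $\varphi_N-T$.*

*Proof.* Let $H_j$ be independent Gaussian fields with covariances $K_j$, and put $s=N^{2/5}$. Add $s\sum_{j\le m}\theta_jH_j$, with $\theta\in[1,3]^m$. Maximize
$$N(\varphi_N-T)-As^2\sum_j(\theta_j-2)^2$$
jointly in $(a,h,\theta)$. Since $N\partial_{\theta_j}\varphi_N=O(s^2)$, a large constant $A$ forces $|\theta_j-2|\le\frac12$.

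Put $b_j=2A(\theta_j-2)$. For $0<\delta\le\frac12$, maximality gives
$$\mathbb E\ln\big\langle e^{\pm\delta s^2(H_j/s-b_j)}\big\rangle\le A\delta^2s^2 .$$
Both logarithms have standard deviation $O(\sqrt N)$. Jensen's inequality then yields
$$\mathbb E\langle|H_j/s-b_j|\rangle\le A\delta+O\big(\sqrt N/(\delta s^2)\big).$$
So the left side tends to zero. Gaussian integration by parts in $\mathbb E\langle\chi H_j\rangle$ gives the identities for $j\le m$. Finally let $m$ grow slowly with $N$. ∎

**Lemma 3.** *For $d=1$ and every $k$-step measure $\zeta$, we have $\varphi_N\le T_\zeta+o(1)$, locally uniformly in $(a,h)$.*

*Proof.* The functions $\varphi_N$ are uniformly Lipschitz, so a pointwise bound suffices.

Start with $a=0$, and put $I(b)=b-1-\ln b$. For $b\ge1$, compare the sphere with a Gaussian vector of covariance $b^{-1}\mathrm{Id}$, restricted to norm at least $\sqrt N$. This gives
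$$\ln\int e^{\sqrt N y\cdot J}dJ\le |y|^2/(2b)+NI(b)/2+o(N).$$
Choose $b_1=1/D(0)$, $b_{l+1}=b_l+x_lh_l$ and $b=b_{k+1}$. The cascade recursion consists of Gaussian integrals and yields
$$2\varphi_N(0,h)\le I(b_{k+1})+\sum_{l=1}^k\frac1{x_l}\ln\frac{b_{l+1}}{b_l}+\frac{h_0}{b_1}+o(1).$$
On the other hand,
$$2\mathcal S(\zeta)=\frac{p_0}{D(0)}+\sum_{l=1}^k\frac1{x_l}\ln\frac{D(p_{l-1})}{D(p_l)}+\ln(1-p_k).$$
Put $c_l=b_lD(p_{l-1})$, so that $c_1=1$. For $l\ge1$ we have $h_l\Lambda_l=b_{l+1}p_l-b_lp_{l-1}+(c_{l+1}-c_l)/x_l$. Summation by parts gives
$$2\big(\varphi_N-T_\zeta\big)(0,h)\le-\sum_{l=1}^k\Big(\frac1{x_l}-\frac1{x_{l+1}}\Big)I(c_{l+1})+o(1)\le o(1).$$

Now suppose the bound fails at some $(a^*,h^*)$. Apply Lemma 2 to $\varphi_N-T_\zeta-\delta a-\eta|h|^2$ on $0\le a\le a^*$, with $\delta,\eta>0$ small. Along a subsequence the maximum stays bounded away from zero, so the maximizer has $a>0$. Since $\varphi_N(a,h)\le\varphi_N(0,h)$, we also have $\eta|h|^2\le\beta a^*+o(1)$.

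By (A), (B) and (4.1), the first order conditions give a limiting overlap law $\tilde\zeta$ with
$$\mathcal E(\tilde\zeta)\ge\mathcal E(\zeta)+\delta,\qquad\tilde D\le D+O(\sqrt\eta).$$
A weak limit as $\eta\to0$ contradicts Lemma 1(i). ∎

We now build a coupled system that detects any deviation of zero cost. For $b\in\mathbb R$ and bounded continuous $\psi$ put
$$O=bJ_1\cdot J_2+\frac1M\sum_\mu\psi(\Delta_1^\mu,\Delta_2^\mu),\qquad o^+=\inf_{\lambda>0}\limsup_{N}\frac1{\lambda N}\mathbb E\ln\int e^{\lambda NO}dG_1dG_2.$$

**Lemma 4.** *Along a subsequence of $N$ there are random probability measures $\nu_N$ on pairs, and there is a scheme with $d=2$, with the following properties.*

1. *The expected relative entropy of $\nu_N$ with respect to $G_1\otimes G_2$ is $o(N)$.*
2. *$\liminf\mathbb E\,\nu_N(O)\ge o^+$.*
3. *The overlaps converge to the array of the scheme, and $\Sigma-Q(t_+)$ is positive definite. Jointly with them, the empirical law over $\mu$ of the stabilities of $n$ replicas converges to the tree law.*
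4. *The law $\tilde\zeta_i$ of $Q_{ii}(t)$ under $\pi$ satisfies $\tilde D_i\le D_i$, and $F(0,0)=\mathcal E_1(\zeta_1)+\mathcal E_2(\zeta_2)$.*

*Proof.* Average the quantile function of $\zeta_i$ over the intervals $[x_l,x_{l+1}]$ to obtain $k$-step measures $\zeta_i^k\to\zeta_i$. Then $\epsilon_k=\sum_i[\mathcal P_i(\zeta_i^k)-\mathcal P_i(\zeta_i)]\to0$. Put $\lambda=\sqrt{\epsilon_k}+1/k$, and let $T$ be the sum of the two functions $T_{\zeta_i^k}$.

Let $\varphi_N^\lambda$ be the free energy on a slab, with $U$ replaced by $U+\lambda\psi/\alpha$ and with $\lambda bNJ_1\cdot J_2$ added to $H$. Lemma 2 applies to it with the same proof. By bounded differences, one of the $N$ slabs carries the full expected tilted free energy up to $o(1)$. For this slab and infinitely many $N$, (2.2) gives
$$\varphi_N^\lambda(\alpha,0)\ge T(\alpha,0)-\epsilon_k+\lambda o^+-o(1).\tag{4.2}$$
Without slab and tilt, the cascade recursion splits into two parts, because the fields on $J_1$ and $J_2$ are independent. So Lemma 3 gives $\varphi_N^0\le T+o(1)$. Also $\varphi_N^\lambda-\varphi_N^0=O(\lambda)$.

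Apply Lemma 2 to
$$\varphi_N^\lambda-T-(a-\alpha)^2-|h|^2,\qquad \alpha/2\le a\le2\alpha.$$
By (4.2) the maximizer has $(a-\alpha)^2+|h|^2=O(\lambda)+o(1)$. For each $k$ choose $N$ so large that all the $o(1)$ terms, and the errors in the identities with $j,n\le k$, are below $\lambda/k$. Let $\nu_N$ be the $(J_1,J_2)$ marginal of the Gibbs measure at the maximizer. Pass to a subsequence along which the overlaps converge, so that (A) provides a scheme.

The new Hamiltonian differs from that of $G_1\otimes G_2$ by $o(N)$ patterns, a tilt of size $o(N)$, and Gaussian terms of variance $o(N)$. The expected Gibbs average of the difference is thus $o(N)$. The two free energies have the same limit, which proves property 1.

Convexity in the tilt gives, at the maximizer,
$$\partial_\lambda\varphi_N^\lambda\ge(\varphi_N^\lambda-\varphi_N^0)/\lambda\ge o^+-\epsilon_k/\lambda-O(1/k).$$
This proves property 2. The first order conditions in $h$ and $a$, together with (4.1) and (B), prove property 4.

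Property 1 and the entropy inequality have the following consequence. For any sets $\mathcal B_N$ of $n$-tuples of pairs, possibly depending on the patterns,
$$\mathbb P\big((G_1\otimes G_2)^{\otimes n}(\mathcal B_N)\le e^{-N}\big)\to1\quad\Longrightarrow\quad\mathbb E\,\nu_N^{\otimes n}(\mathcal B_N)\to0.\tag{4.3}$$
Take a unit vector $v\in\mathbb R^2$. The event $|\sum_iv_i(J_i^1-J_i^2)|\le\delta$ confines one of the four vectors to a ball of radius $\sqrt2\delta$. The Gibbs densities are at most $e^{O(N)}$, so (4.3) applies for a small $\delta$ independent of $v$. Hence $2v^{\mathsf T}(\Sigma-Q(t_+))v\ge\delta^2$.

Finally, by the Mecke formula for Poisson processes, every joint moment of the overlaps and of empirical averages over patterns is asymptotically an expectation in the same system with finitely many added patterns. These expectations are given by (B). Conditional independence of the added patterns completes the proof of property 3. ∎

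## V. Exchange of patterns

The next lemma concerns one neuron. For replicas $J^1,\dots,J^n$ and a Lipschitz function $w:\mathbb R\to[0,1]$ write
$$\bar m=\frac1n\sum_lJ^l,\qquad\bar w_\mu=\frac1n\sum_lw(S^\mu\cdot J^l).$$
Call the tuple *$(\varepsilon,\eta)$-split* if both of the following hold.

- The matrix with columns $J^l-\bar m$ has operator norm at most $2$.
- There are disjoint pairs $(\mu,\mu')$ of patterns, each with $|(S^\mu-S^{\mu'})\cdot\bar m|\le\eta$, such that $\sum_{\rm pairs}(\bar w_\mu-\bar w_{\mu'})\ge\varepsilon M$.

**Lemma 5.** *Given $w$ and $0<\varepsilon\le1$, there is $\eta>0$ such that, for every sufficiently large fixed $n$, the split tuples have $G^{\otimes n}$-measure at most $e^{-N}$ with probability tending to one.*

*Proof.* By (2.3) and bounded differences, there is a Lipschitz $\tilde u\ge u$ with $\ln Z_{\tilde u}\le\ln Z+\varepsilon^2M/8$ with high probability. Let $L=\operatorname{Lip}\tilde u+\operatorname{Lip}w$.

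For $|m|\le1$, $a\in\mathbb R^M$ and $s\in\{-1,0,1\}^M$ define
$$\Phi(m,a,s)=\frac1n\ln\int\exp\sum_{l,\mu}(\tilde u+\varepsilon s_\mu w)\big(a_\mu+S^\mu\cdot(J^l-m)\big)\,dJ^1\cdots dJ^n .$$
The integral runs over tuples for which the matrix with columns $J^l-m$ has norm at most $3$. We discard those $m$ for which this set is null.

The function $\Phi$ is $L$-Lipschitz in $a$ for the $\ell^1$ norm. By the Cauchy-Schwarz inequality it is $3L\sqrt{M/n}$-Lipschitz in $X$ for the Frobenius norm. Therefore
$$\mathbb P(|\Phi-\mathbb E\Phi|>\eta M)\le2\exp\big(-n\eta^2M/(18L^2)\big).$$

Fix a constant $A$ such that $\|X\|\le A\sqrt M$ with high probability. Take an $n^{-1/2}$-net of the unit ball with at most $(3\sqrt n)^N$ points. The grid $\eta\mathbb Z^M$ has $e^{O_\eta(M)}$ points in the ball $|a|\le A\sqrt M$. For large $n$ a union bound shows that, with high probability,
$$|\Phi-\mathbb E\Phi|\le(1+2L)\eta M\tag{5.1}$$
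simultaneously for all $m$ in the net, all $|a|\le A\sqrt M$, and all $s$. In $\mathbb E\Phi$ the argument $a$ is held fixed.

Suppose that these events hold and that the split tuples have measure greater than $e^{-N}$. Classify them by a net point $m$ near $\bar m$ and by the vector $s$ which is $+1$ at each $\mu$, $-1$ at each $\mu'$, and $0$ elsewhere. Some class has measure at least $e^{-N}(3\sqrt n)^{-N}3^{-M}$. For this class, with $a=Xm$,
$$\Phi(m,a,s)\ge\ln Z+\varepsilon^2M-O(M\ln n/n).$$
Fix the pairing of one tuple in the class. For large $n$ it satisfies
$$\sum_{\rm pairs}|a_\mu-a_{\mu'}|\le\eta M/2+AM/\sqrt n\le\eta M.$$

Let $\sigma$ exchange the two members of each pair in an arbitrary subfamily of the pairs. The rows of $X$ are exchangeable, so $\mathbb E\Phi(m,a^\sigma,s^\sigma)=\mathbb E\Phi(m,a,s)$. Using (5.1) twice and $\|a^\sigma-a\|_1\le2\eta M$, we obtain
$$\Phi(m,a,s^\sigma)\ge\Phi(m,a,s)-(2+6L)\eta M.$$
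Choose $\eta$ small and then $n$ large. For every $\sigma$ the right side is at least $\ln Z_{\tilde u}+\frac34\varepsilon^2M$.

On the other hand, since $a=Xm$, dropping the constraint on the tuple gives
$$e^{\Phi(m,a,s^\sigma)}\le Z_{\tilde u}\Big\langle\exp\varepsilon\sum_\mu s^\sigma_\mu w(\Delta^\mu)\Big\rangle_{\tilde u}.$$
Average over $\sigma$. Each of the at most $M/2$ pairs contributes a factor at most $\cosh\varepsilon$. The average is therefore at most $Z_{\tilde u}e^{\varepsilon^2M/4}$, a contradiction. ∎

We apply this at the root of the scheme from Lemma 4. Let $Q_-=Q(t_-)$ and $\xi\sim N(0,Q_-)$, which is the law of $Y(t_-)$. Let $\mathcal K(y,\cdot)$ be the law of $Y(1)$ given $Y(t_-)=y$, and let $\mathcal K_1$ be its first marginal. By the martingale property, the mean of $\mathcal K(y,\cdot)$ is
$$A(y)=y+\mathsf D\nabla F(t_-,y),\qquad\mathsf D=\int x\,dQ.\tag{5.2}$$
The matrix $\mathsf D$ dominates $\Sigma-Q(t_+)$ and so is positive definite.

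**Lemma 6.** *(i) $\mathcal K_1(\xi,\cdot)$ is almost surely a function of $A_1(\xi)$.*

*(ii) For every $v\in\mathbb R^2$, with $W_2$ the quadratic Wasserstein distance,*
$$W_2^2\big(\operatorname{Law}(v\cdot A(\xi)),\operatorname{Law}(v\cdot\xi)\big)\le v^{\mathsf T}Q_-v/\alpha.\tag{5.3}$$

*Proof.* Draw $n$ replicas from $\nu_N$, with barycenters $\bar m_1,\bar m_2$, and form $\bar w_\mu$ from the first neuron. In the limit, all $t_{ll'}$ lie below $t_-+\delta$ with positive probability. As $\delta\to0$, the tree law on this event becomes that of $n$ conditionally independent samples from $\mathcal K(\xi,\cdot)$.

Take $n$ large and then $\delta$ small. By property 3 and the law of large numbers, the following hold together with probability bounded away from zero, to any prescribed accuracy.

- The matrix with columns $J_1^l-\bar m_1$ has norm at most $2$.
- The Gram matrix of $\bar m_1,\bar m_2$ is close to $Q_-$.
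- The empirical law of $(S^\mu\cdot\bar m_1,S^\mu\cdot\bar m_2,\bar w_\mu)$ is weakly close to the law of $(A(\xi),\mathcal K_1w(\xi))$.

(i) Suppose that $c=\mathbb E\operatorname{Var}(\mathcal K_1w(\xi)\mid A_1(\xi))>0$. Take $\varepsilon=c/2$ and the corresponding $\eta$ from Lemma 5. Cover most of the law of $A_1(\xi)$ by finitely many disjoint intervals of length at most $\eta$, whose endpoints are not atoms.

Match the patterns at random within each interval, according to $S^\mu\cdot\bar m_1$. For a random pair, the mean of $|\bar w_\mu-\bar w_{\mu'}|$ is at least twice the empirical variance of $\bar w$ in its interval. So some matching has total at least $cM/2$, and the tuple is split. This contradicts Lemma 5 and (4.3). A countable determining family of functions $w$ proves (i).

(ii) We use the outer bound of Montanari and Zhou [20]. With high probability, for every unit vector $J$, the empirical law of $XJ$ is within $W_2$-distance $\alpha^{-1/2}+o(1)$ of $N(0,1)$.

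For completeness, Gordon's comparison theorem [21] gives, for compact $\mathcal A\subset\mathbb R^M$,
$$\mathbb P(\exists J:XJ\in\mathcal A)\le2\,\mathbb P(\operatorname{dist}(z,\mathcal A)\le|z'|),$$
with independent standard Gaussian vectors $z\in\mathbb R^M$ and $z'\in\mathbb R^N$. The bound follows by taking for $\mathcal A$ the vectors of norm $O(\sqrt M)$ that violate it by a fixed amount.

Apply the bound, after scaling, to $v_1\bar m_1+v_2\bar m_2$. Lower semicontinuity of $W_2$ gives (5.3). ∎

## VI. Results for the two neurons

We prove the theorem in four steps.

**The two roots are not parallel.** We claim that $Q_-$ is positive definite. Suppose $Q_-v=0$ for some $v\ne0$. By (5.3) and (5.2), $(\mathsf Dv)\cdot\nabla F(t_-,y)=0$ on the range of $Q_-$. Both components of $\nabla F$ are positive by (3.3).

If $Q_-=0$, this holds for every $v$, which is impossible. Otherwise $Q_-=\omega\omega^{\mathsf T}$ with $\omega\ne0$, and the ratio $\partial_1F/\partial_2F$ is constant along the line $y=L\omega$, $L\in\mathbb R$. By (3.3),
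$$\ln\partial_iF(t_-,L\omega)=-\frac{(L\omega_i-\kappa_i)^2}{2(1-\omega_i^2)}+O(1).$$
Constancy of the ratio forces $\omega_1^2=\omega_2^2=:q>0$ and $\omega_1\kappa_1=\omega_2\kappa_2$. The two Gaussian prefactors in (3.3) are then identical.

Consider the conditional expectation in the formula for $\partial_1F$. The conditioned path $y+B(t)$ has fluctuations independent of $L$. Its mean is
$$L\Big(\omega_1-\omega_1\frac{C_{11}(t)}{1-q},\ \ \omega_2-\omega_1\frac{C_{12}(t)}{1-q}\Big)+O(1).$$
Since $\Sigma-Q(t_+)$ is positive definite, $C_{11}(t)<1-q$ for $t\le t_+$. For the same reason, $|C_{12}(t)|<1-q$ for $t\le t_+$ and for $t=1$. So every coordinate that enters (3.3) escapes to infinity with the sign of the corresponding $L\omega_i$.

By (3.1) the contributions of $u_2$ cancel. The conditional expectation tends to $1$ as $L\omega_1\to+\infty$ and to $e^{\beta_1}$ as $L\omega_1\to-\infty$. The same holds with the indices exchanged.

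If $\omega_1=-\omega_2$, the two limits of $\partial_1F/\partial_2F$ differ by the factor $e^{\beta_1+\beta_2}\ne1$. If $\omega_1=\omega_2$, then $\kappa_1=\kappa_2$, and the limits differ by $e^{\beta_1-\beta_2}\ne1$. Both cases are contradictions. This is the only place where we use that the neurons are different.

**There is no correlation above the roots.** Now $\xi$ has a positive density on $\mathbb R^2$. By Lemma 6(i), outside a Lebesgue null set the kernel $\mathcal K_1(y,\cdot)$ depends only on $A_1(y)$.

For each $y_2$ the map $y_1\mapsto A_1(y_1,y_2)$ is Lipschitz and onto, because $A_1-y_1$ is bounded. In particular it takes null sets to null sets. Hence, for any $s\ne0$ and large $L$, Fubini's theorem provides points $y,y'$ with
$$|y_2-sL|\le1,\qquad|y_2'-3L|\le1,\qquad A_1(y)=A_1(y')\in[L,L+1],\qquad\mathcal K_1(y,\cdot)=\mathcal K_1(y',\cdot).$$
At both points (3.3) shows that $|\nabla F|\le e^{-cL^2}$ for some $c>0$. Thus $L(y_1-y_1')\to0$.

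By (3.2) and the Cameron-Martin formula,
$$\int e^{Lz}\mathcal K_1(y,dz)=e^{Ly_1+L^2C_{11}(1)/2}\;\mathbb E\exp\Big\{U(\hat Y(1))-\int F(t,\hat Y(t))\,\pi(dt)\Big\},$$
where
$$\hat Y(t)=y+L\big(C_{11}(t),C_{12}(t)\big)+B(t).$$
The first coordinate of $\hat Y$ tends to $+\infty$. The second is $L(s+C_{12}(t))+O(1)$ in probability. For all but countably many $s$, (3.1) shows that the last expectation tends to
$$\exp\Big\{-\beta_2\Big[1\{s+C_{12}(1)<0\}-\pi\{t:s+C_{12}(t)<0\}\Big]\Big\}.$$
For $y'$ the limit is $1$, because $|C_{12}|\le1$. The two kernels are equal, so the square bracket vanishes.

It follows that $C_{12}(t)=C_{12}(1)$ for $\pi$-almost every $t$, and by continuity on all of $\operatorname{supp}\pi$. Since $C_{12}(t_-)=0$ and $Q$ is linear on the gaps, we conclude that
$$Q_{12}(t)=\Sigma_{12}=:r\qquad(t_-\le t\le1).\tag{6.1}$$

After $t_-$ the two components of $W$ are therefore independent. The function $F$ is the sum of the solutions of (2.1) for $\tilde\zeta_1$ and $\tilde\zeta_2$, taken at the times $Q_{11}(t)$ and $Q_{22}(t)$. In particular $F(0,0)=\mathcal E_1(\tilde\zeta_1)+\mathcal E_2(\tilde\zeta_2)$. Property 4 of Lemma 4 and the strict inequality in Lemma 1(i) force $\tilde\zeta_i=\zeta_i$. Hence
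$$Q_-=\begin{pmatrix}q_1&r\\r&q_2\end{pmatrix},\qquad A_i(y)=y_i+d_ig_i(y_i),\qquad\mathcal K(y,\cdot)=\mathcal G_1(y_1,\cdot)\otimes\mathcal G_2(y_2,\cdot).\tag{6.2}$$

**The overlap of the roots.** By Lemma 1(iii), $y+d_1g_1(y)$ is the derivative of a strongly convex function $\phi$ with bounded second derivative. Let $\phi^*$ be its Legendre transform, and take $v=(1,\delta)$. Under any coupling of $v\cdot A(\xi)$ and $v\cdot\xi$, the mean of their product is at most $\mathbb E\phi^*(v\cdot A)+\mathbb E\phi(v\cdot\xi)$.

Under the given coupling, the defect in this Fenchel inequality is at most a constant times $\mathbb E|v\cdot A-\phi'(v\cdot\xi)|^2=O(\delta^2)$. Thus (5.3) implies
$$\mathbb E\big(d_1g_1(\xi_1)+\delta d_2g_2(\xi_2)\big)^2-O(\delta^2)\le\frac{q_1+2\delta r+\delta^2q_2}\alpha .$$
By (3.5) there is equality at $\delta=0$. Since $\delta$ may have either sign, the linear terms agree. This is (2.4).

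Uniqueness follows by the contraction argument familiar from disorder chaos [22]. For $r^2<q_1q_2$, the $r$-derivative of the right side of (2.4) is $\alpha d_1d_2\,\mathbb E[g_1'(\xi_1)g_2'(\xi_2)]$. By (3.5) and the Cauchy-Schwarz inequality it is at most $1$. Equality is impossible, because $\xi$ has full support and the $g_i'$ are not constant.

So (2.4) has at most one solution in that interval. Our $r$ is such a solution, since $Q_-$ is positive definite. It is positive because $g_1,g_2>0$.

**The exponential bound.** By (6.1), (6.2) and property 3 of Lemma 4 with $n=1$,
$$\mathbb E\,\nu_N(O)\to o_*:=br_*+\int\psi\,d\rho_*.$$
Property 2 gives $o^+\le o_*$. Given $\varepsilon>0$, there is therefore $\lambda>0$ such that, for large $N$,
$$\mathbb E\ln\int e^{\lambda NO}dG_1dG_2\le\lambda N(o_*+\varepsilon/4).$$
The logarithm has bounded differences in the patterns. It is thus at most $\lambda N(o_*+\varepsilon/2)$ outside an event of exponentially small probability. Markov's inequality then gives
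$$G_1\otimes G_2(O>o_*+\varepsilon)\le e^{-\lambda\varepsilon N/2}.$$
Taking $(b,\psi)$ equal to $(\pm1,0)$ and $(0,\pm\psi)$ proves the theorem. ∎

The law $\rho_*$ has a density, so the theorem extends to indicators of quadrants. The fraction of patterns on which both neurons err therefore concentrates at
$$\mathbb E\Big[\mathcal G_1\big(\xi_1,(-\infty,\kappa_1)\big)\;\mathcal G_2\big(\xi_2,(-\infty,\kappa_2)\big)\Big].$$
Given the two root fields of a pattern, its two outcomes are independent. In the diagrams of [4] only the fork at the root remains, however close the two temperatures are and however well their curves $\beta x(q)$ agree.

We do not compute the rate $c$, and we claim no uniformity in the parameters. In particular, the theorem covers neither $T=0$ nor the limit $\alpha\to\infty$ in which the spherical spin glass appears.
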